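# When the bounded-gradient assumption can be removed: a frequency criterion for distributed optimization with communication delay on directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** First-order agents on a strongly connected, possibly unbalanced digraph run the consensus-plus-gradient controller with a common delay and gain $t^{-a}$, $0<a\le1$. We ask when this controller minimizes every sum of differentiable convex costs with a nonempty bounded optimal set, with no growth condition on the gradients. Up to strictness, the answer is one frequency inequality whose unknown is a diagonal Zames–Falb multiplier. If the strict inequality is solvable, all these problems are solved in every dimension, also under sufficiently slow variation of the delay. If the non-strict inequality has no nonzero solution, then in some finite dimension there are convex costs, with curvature $O(\log^aR)$ on balls of radius $R$, for which a solution started at a late time diverges exponentially. Curvature $o(\log^aR)$ is harmless for all constant delays below the consensus margin. On nonsymmetric vertex-transitive digraphs we obtain the exact constant-delay margin: it is the consensus formula with the spectrum of the Laplacian replaced by its numerical range.

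**Key words:** communication delay; distributed optimization; unbalanced directed network; unbounded gradient; Zames–Falb multiplier

## 1 Introduction

In distributed optimization, agents use their neighbors' states to agree on a minimizer of a sum of private costs. The basic method adds a local gradient step to a consensus step [2]. Its classical analysis assumes bounded gradients. With a vanishing gain the gradient term is then a vanishing disturbance, and stability is decided by the consensus dynamics alone.

For consensus, the effect of a constant delay is determined by the Laplacian spectrum [3]. For optimization, Doan et al. [4] obtained rates on undirected graphs with a compact constraint set, when only the neighbors' states are delayed. Wu et al. [5] proved convergence to approximate minimizers with delay-independent step sizes, again without delay in an agent's own state. Li et al. [6] achieved delay robustness by a scattering transformation of the links. Lin et al. [7] allowed unbounded gradients on balanced networks without delay.

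Yang, Pan, Zhang and Chen [1] brought three difficulties together: the network is directed and unbalanced, the whole relative state is delayed, and the gradients are unbounded. They state a convergence theorem, whose proof assumes a small delay. This raises a basic question. For a given network and delay, can the bounded-gradient assumption be removed or not?

The natural tools are the multipliers of O'Shea, Zames and Falb [8–9], which also apply to gradients of convex functions [10] and to optimization algorithms [11]. They give sufficient conditions. Khong and Su [12] proved their necessity for uncertainty classes larger than the static nonlinearities. Kharitenko and Scherer [13] proved that the discrete-time test is exact when the dimension of the nonlinearity is free, and we borrow this idea of raising the dimension. Neither result covers a continuous-time loop with a neutral consensus mode and a gain tending to zero. In such a loop a bounded oscillation cannot serve as a counterexample, because on bounded sets the nonlinearity fades away.

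Compared with this work, our contributions are as follows. The graph is strongly connected, the gain is $t^{-a}$, and the optimal set is nonempty and bounded.

1. A strict frequency inequality guarantees convergence for all differentiable convex costs, under constant or sufficiently slowly varying delay (Theorem 1).
2. The non-strict form of the same inequality is necessary. When it fails, we construct convex costs in a finite dimension and an exponentially divergent solution with a late starting time (Theorem 2).
3. When the inequality fails at a constant delay below the consensus margin, the critical curvature growth is $\log^aR$ (Theorems 2 and 3).
4. The numerical range of the Laplacian gives an explicit admissible delay on every network. It is the exact margin on nonsymmetric vertex-transitive digraphs (Theorem 4).

The setting of [1] allows more general gains and faster delay variation than ours. We do not use its results. Its Lemma 6 cannot hold as printed, since the matrix claimed to be negative definite has a positive semidefinite diagonal block.

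Sec. 2 introduces the criterion and its supporting lemmas. Sec. 3 proves the theorems, Sec. 4 applies them to two networks, and Sec. 5 concludes.

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, and $\operatorname{He}A=(A+A^*)/2$. Positive constants $c,C$ may change from line to line. Matrices of size $N\times N$ act on the agent index of $x=(x_1,\dots,x_N)$, where $x_i\in\mathbb R^n$ and $N\ge2$.

The digraph has weights $a_{ij}\ge0$ and Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The agents obey $\dot x_i=u_i$ and seek to

$$\text{minimize } f(z)=\sum_{i=1}^Nf_i(z),\qquad z\in\mathbb R^n.\tag{1}$$

**Assumption 1** The digraph is strongly connected.

**Assumption 2** Each $f_i$ is convex and differentiable. The set $X$ of minimizers of $f$ is nonempty and bounded.

**Assumption 3** The gain is $\alpha(t)=t^{-a}$, $t\ge1$, with $0<a\le1$. The delay is continuously differentiable, with $0\le\tau(t)\le d$ and $|\dot\tau(t)|\le h\le1/2$, where $d>0$.

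Assumptions 1 and 3 hold throughout. Let $p>0$ satisfy $p^{\mathrm T}L=0$ and $p^{\mathrm T}\mathbf 1=1$, and put $P=\operatorname{diag}(p)$. Since $\operatorname{Re}v^*PLv=\frac12\sum p_ia_{ij}|v_i-v_j|^2$ and $\ker L=\operatorname{span}\mathbf 1$,

$$\operatorname{Re}v^*PLv\ge c|Lv|^2,\qquad |u^*PLv|\le C|Lu||Lv|.\tag{2}$$

Let $W=\{v^*PLv: v\in\mathbb C^N,\ v^*Pv=1\}$ be the weighted numerical range of $L$, a compact convex set. Define

$$\Theta(\lambda)=\frac{\pi/2-|\arg\lambda|}{|\lambda|},\qquad \tau_c=\min_{\lambda\in\operatorname{spec}L\setminus\{0\}}\Theta(\lambda),\qquad \tau_W=\inf_{\lambda\in W\setminus\{0\}}\Theta(\lambda).\tag{3}$$

Then $\tau_W\le\tau_c$, and $\tau_W>0$ by (2). The following fact is classical; see [3, 14].

**Lemma 1** For constant $\tau<\tau_c$, the equation $\dot y=-Ly(t-\tau)$ is exponentially stable on the subspace $p^{\mathrm T}y=0$.

Fix a continuous $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put

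$$J(\omega,\theta)=\frac{1-e^{\mathrm i\omega\theta}+\mathrm i\omega\theta\chi(\theta)}{\min(\theta^2,1)},\qquad J(\omega,0)=\frac{\omega^2}2 .$$

A *multiplier* is a diagonal matrix function $Z(\omega)$ with entries

$$Z_i(\omega)=z_i+\mathrm iq_i\omega+\int_{\mathbb R}J(\omega,\theta)\,\nu_i(\mathrm d\theta),\tag{4}$$

where $z_i\ge0$, $q_i\in\mathbb R$, and $\nu_i$ is a finite nonnegative measure. These are the Zames–Falb and Popov multipliers and their limits, written in Lévy–Khintchine form.

**Definition 1** Let $M(s)=sI+e^{-s\tau}L$. A constant delay $\tau$ is *feasible* if some multiplier $Z\not\equiv0$ satisfies

$$\operatorname{He}\big(Z(\omega)^*M(\mathrm i\omega)\big)\succeq0\quad\text{for all }\omega>0.\tag{5}$$

It is *strictly feasible* if (5) can be satisfied with $\succ$ in place of $\succeq$.

**Remark 1** If $\operatorname{Re}Z_i$ vanishes on an interval, integration over that interval gives $z_i=0$ and $\nu_i=0$. Thus $Z_i=\mathrm iq_i\omega$. If (5) also holds, its $i$th diagonal entry gives $q_i\ge0$ as $\omega\to\infty$.

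**Lemma 2** If $\tau$ is strictly feasible, there is a multiplier of the form

$$Z_i(\omega)=p_i+\mathrm iq_i\omega+\int(1-e^{\mathrm i\omega\theta})\,\mu_i(\mathrm d\theta),\tag{6}$$

with $q_i>0$ and $\mu_i\ge0$ finite and compactly supported, such that

$$\operatorname{He}(Z^*M)\succeq c\,(\omega^2I+L^{\mathrm T}L)\quad\text{for all }\omega\in\mathbb R.\tag{7}$$

**Proof** Negative frequencies follow by conjugation.

*Step 1: uniform strictness.* By (2), the multiplier $(1+\mathrm i\omega)P$ satisfies (7) for small and for large $\omega$. Adding a small multiple of it to a strict solution of (5) gives (7) everywhere. At $\omega=0$ the matrix $\operatorname{He}(Z(0)L)$ is semidefinite and its form vanishes at $\mathbf 1$. Hence $L^{\mathrm T}Z(0)\mathbf 1=0$, and after scaling $Z(0)=P$.

*Step 2: small shifts.* We have

$$\operatorname{He}(Z^*M)=\omega\operatorname{Im}Z+\operatorname{He}(e^{-\mathrm i\omega\tau}Z^*L).$$

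For $0<|\theta|\le1$ and $\omega>0$, we have $|J|\le\omega^2/2$ and $|J(\omega,\theta)-J(\omega,0)|\le|\theta|\omega^3/6$. Moreover, $\omega\operatorname{Im}J$ has the sign of $\theta$ and size comparable to $\min(|\theta|\omega^4,\omega^2/|\theta|)$.

Fix a small $\varepsilon>0$. Delete $\nu_i$ on $(-r,r)$ and add the mass $\nu_i(\{0\})+\varepsilon$ at $\theta=r$. Let $r\to0$.

- For $\omega\le1/r$, the term $\omega\operatorname{Im}Z_i$ increases by at least $(c\varepsilon-o(1))r\omega^4$, while $Z_i$ changes by at most $(\varepsilon+o(1))\omega^2+Cr\omega^3$. By Young's inequality, the loss in (7) is at most $(C\varepsilon+o(1))\omega^2I$.
- For $\omega\ge1/r$, the new multiplier has $|Z_i|\le C\omega^2$ and $\omega\operatorname{Im}Z_i\ge(c\varepsilon-o(1))\omega^2/r$. Here we use $r\int_{r\le|\theta|\le1}|\theta|^{-1}\mathrm d\nu_i\to0$ for the original measure.

So (7) survives for small $r$. The multiplier now has the form (6) with $\mu_i$ finite, and letting $\omega\to\infty$ in (7) shows $q_i>0$.

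*Step 3: large shifts.* By (7), $M(\mathrm i\omega)$ is invertible for $\omega\ne0$. The function $G=\mathrm i\omega M(\mathrm i\omega)^{-1}$ is smooth on $\mathbb R$, with $G(0)=\mathbf 1p^{\mathrm T}$. The function $G-I=-e^{-\mathrm i\omega\tau}LM^{-1}$ and all its derivatives are $O(1/|\omega|)$. Hence $G=\hat\gamma:=\int e^{\mathrm i\omega u}\gamma(\mathrm du)$ for a matrix measure $\gamma$ with finite absolute moments. Also, $M^*M$ is comparable to $\omega^2I+L^{\mathrm T}L$. Thus (7) is equivalent to $\operatorname{He}(ZM^{-1})\succeq cI$ for $\omega\neq0$.

Let $\kappa$ be diagonal, with $\kappa_i(u)=-\mu_i((u,\infty))$ for $u>0$ and $\kappa_i(u)=\mu_i((-\infty,u))$ for $u<0$. The inequality becomes

$$A+\operatorname{He}\widehat{\kappa*\gamma}\succeq cI,\qquad A=\operatorname{He}\big(PM^{-1}+\operatorname{diag}(q)G\big).$$

The function $A$ is bounded and uniformly continuous, because $PG(0)$ is symmetric. Since $\kappa*\gamma$ is bounded and vanishes at infinity, the part of a test function cut off within $\varepsilon$ of $\omega=0$ contributes $o(1)$ as $\varepsilon\to0$. So the inequality holds on all of $\mathbb R$ in the sense of distributions.

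Take a smooth even $\zeta$, nonincreasing in $|u|$ and supported in $[-1,1]$, with $\zeta(0)=1$ and $\hat\zeta\ge0$. The normalized convolution square of an even unimodal bump will do. Put $\zeta_K=\zeta(\cdot/K)$ and convolve the inequality with $\hat\zeta_K/2\pi$. As $K\to\infty$, this changes $A$ by $o(1)$, and it replaces $\kappa*\gamma$ by $\zeta_K\cdot(\kappa*\gamma)$. Furthermore,

$$\|\zeta_K\cdot(\kappa*\gamma)-(\zeta_K\kappa)*\gamma\|_{L^1}\le\frac CK\int|u|\int_{|\theta|\le K+|u|}|\kappa(\theta)|\,\mathrm d\theta\,|\gamma|(\mathrm du)\to0 .$$

We may therefore replace $\kappa$ by $\zeta_K\kappa$. Its entries are the tail functions of finite nonnegative measures with compact support. ∎

The next lemma turns infeasibility into a finite family of growing modes.

**Lemma 3** Suppose $\tau$ is not feasible. Then there are $\sigma>0$ and finitely many pairs $(\omega_l,v_l)\in(0,\infty)\times\mathbb C^N$ with the following property. With $w_l=-M(\sigma+\mathrm i\omega_l)v_l$, the functions

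$$r_i(\theta)=\operatorname{Re}\sum_l\bar w_{li}v_{li}e^{\mathrm i\omega_l\theta}$$

satisfy $r_i(0)=\max_\theta r_i(\theta)>0$ for every $i$.

**Proof** Suppose no such family exists. Fix an integer $m\ge1$, take $\sigma=1/m$, and consider all finite families with frequencies in the grid $\{k/m:1\le k\le m^2\}$. For $|\theta|\le\pi m$ put

$$\Gamma_i(\theta)=\operatorname{Re}\sum_l\bar w_{li}v_{li}J(\omega_l,\theta)=\frac{r_i(0)-r_i(\theta)+r_i'(0)\theta\chi(\theta)}{\min(\theta^2,1)}.$$

Each $r_i$ has period $2\pi m$ and mean zero. Hence no family has $r_i'(0)=0$ and $\Gamma_i>0$ for all $i$.

The tuples $(r_i'(0),\Gamma_i)_i$ form a convex cone in $\mathbb R^N\times\mathcal F^N$, where $\mathcal F$ is a finite-dimensional space of continuous functions containing $1$. Separate this cone from $\{0\}\times\{\text{positive functions in }\mathcal F\}^N$. A positive functional on $\mathcal F$ is represented by a nonnegative measure. We obtain $q_i^m\in\mathbb R$ and $\nu_i^m\ge0$ on $[-\pi m,\pi m]$ such that, for all families,

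$$\sum_i\Big(q_i^mr_i'(0)+\int\Gamma_i\,\mathrm d\nu_i^m\Big)\le0,\qquad\sum_i\big(|q_i^m|+\nu_i^m(\mathbb R)\big)=1 .$$

Let $Z^m$ be the multiplier (4) with these data and $z_i=0$. Families with one member give $\operatorname{He}(Z^m(\omega)^*M(1/m+\mathrm i\omega))\succeq0$ on the grid.

Along a subsequence, $q^m\to q$ and $\nu_i^m\to\nu_i$ weakly on $[-\infty,\infty]$. Put $z_i=\nu_i(\{\pm\infty\})$. By the normalization and Remark 1, this defines a multiplier $Z\not\equiv0$.

Fix $v\in\mathbb C^N$ and $0\le\varphi\in C_c^\infty(0,\infty)$. The functions $\psi_i^m(\omega)=\varphi(\omega)v_i\overline{(M(1/m+\mathrm i\omega)v)_i}$ converge in $C^1$ to limits $\psi_i$. We claim that

$$\sup_{|\theta|\le\pi m}\Big|\frac1m\sum_k\psi_i^m(k/m)J(k/m,\theta)-\int\psi_i(\omega)J(\omega,\theta)\,\mathrm d\omega\Big|\to0 .$$

For bounded $\theta$ this is convergence of Riemann sums. For $2\le|\theta|\le\pi m$ we have $J=1-e^{\mathrm i\omega\theta}$, and summation or integration by parts bounds both oscillatory terms by $C/|\theta|$. This proves the claim.

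The integral is continuous in $\theta$ and tends to $\int\psi_i$ as $|\theta|\to\infty$. Summing the grid inequalities against $\varphi$ and passing to the limit therefore gives $\int\varphi\operatorname{Re}(v^*Z^*Mv)\,\mathrm d\omega\ge0$. Hence $Z$ satisfies (5), a contradiction. ∎

## 3 Main results

We study the controller of [1]:

$$u_i(t)=-\sum_{j=1}^Na_{ij}\big(x_i(t-\tau(t))-x_j(t-\tau(t))\big)-\alpha(t)\frac{\nabla f_i(x_i(t))}{p_i}.\tag{8}$$

We say that it *solves* (1) if, for every starting time $t_0\ge1$ and every continuous initial history, the solution is bounded, $x_i-x_j\to0$, and $\operatorname{dist}(x_i,X)\to0$.

Translate so that $0\in X$. Put

$$g_i=\nabla f_i(0),\qquad e_i(z)=f_i(z)-f_i(0)-\langle g_i,z\rangle\ge0,\qquad H(x)=\sum_ie_i(x_i).$$

Since $\sum_ig_i=0$, we have $|\langle x,g\rangle|\le C|g||Lx|$. The closed loop is

$$\dot x+Lx(t-\tau(t))+\xi=-\alpha P^{-1}g,\qquad \xi_i=\alpha\nabla e_i(x_i)/p_i .\tag{9}$$

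By (2) and convexity,

$$\frac{\mathrm d}{\mathrm dt}\frac12\langle x,Px\rangle\le C|Lx|\big(|Lx(t-\tau(t))|+\alpha\big)-\alpha H(x).\tag{10}$$

In particular, solutions are global and $|x(t)|\le Ce^{Ct}$.

**Lemma 4** Let Assumption 2 hold, and let $\dot y=-Ly(t-\tau(t))$ be uniformly exponentially stable on $p^{\mathrm T}y=0$. Suppose a solution of (9) admits a constant $C_0$ and a function $C_1$ such that

$$\int_{T_0}^T\big(|\dot x|^2+|Lx|^2+\alpha H(x)\big)\mathrm dt\le C_1(R)+C_0\int_{T_0}^T\alpha^2\mathrm dt\tag{11}$$

whenever $T_0$ is large enough, $T\ge T_0$, and $|x|\le R$ on $[T_0-d,T_0]$. Then the solution is bounded, $Lx\to0$, and $\operatorname{dist}(x_i,X)\to0$.

**Proof** The convex function $|Lx|^2+H(x)$ is nonnegative and has a nonempty compact zero set, so it is coercive.

Suppose that on a window $[t-d,t]$ the left side of (11) is at most $(C_0+1)\int\alpha$. Then $|Lx|^2+H(x)\le C_0+1$ somewhere in the window, and $\int|\dot x|^2\le(C_0+1)d$. Hence $|x|\le R_1$ on the window, for a constant $R_1$. Call $t$ a *return time* if $|x|\le R_1$ on $[t-d,t]$.

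If none of $T_0+d,\dots,T_0+kd$ is a return time, then (11) gives $\int_{T_0}^{T_0+kd}\alpha\le C_1(R)$. Since $\int\alpha=\infty$, late return times exist. Each is followed, at least $d$ later, by another, and the integral of $\alpha$ between them is at most $C_1(R_1)+d$. On these intervals (11) bounds $\int|Lx|^2$ uniformly, and then (10) bounds $x$ uniformly.

The gradient terms in (9) now tend to zero, so exponential stability gives $Lx\to0$. The mean $\bar x=\sum p_ix_i$ obeys $\dot{\bar x}=-\alpha(\nabla f(\bar x)+o(1))$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\frac12\operatorname{dist}(\bar x,X)^2\le-\alpha\big(f(\bar x)-\min f-o(1)\big).$$

For each $\varepsilon>0$, the right side is eventually at most $-c_\varepsilon\alpha$ whenever the distance is at least $\varepsilon$. As $\int\alpha=\infty$, the distance tends to zero. ∎

**Theorem 1** Let every delay in a compact interval $\mathcal I\subset[0,d]$, possibly a single point, be strictly feasible. Then there is $h>0$, depending only on $L$ and $\mathcal I$, with the following property. If $\tau(t)\in\mathcal I$ and $|\dot\tau(t)|\le h$, the controller (8) solves every problem satisfying Assumption 2, in every dimension.

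**Proof** *Step 1: the linear part.* A multiplier (6) acts on signals by

$$(Zu)_i(t)=p_iu_i(t)+q_i\dot u_i(t)+\int\big(u_i(t)-u_i(t+\theta)\big)\mu_i(\mathrm d\theta).$$

Thus $Zu=Pu+Q\dot u$, where $Q$ is a constant matrix plus a convolution with a bounded, compactly supported kernel.

Changing $\tau$ by $\delta$ changes $v^*Z^*Mv$ by at most $C|\delta||\omega|(1+|\omega|)|v||Lv|$, so (7) persists for nearby delays. Lemma 2 and compactness give finitely many multipliers $Z^{(k)}$ and a smooth partition of unity $\pi_k$ on $\mathcal I$ such that $Z^\tau=\sum_k\pi_k(\tau)Z^{(k)}$ satisfies (7) uniformly. We claim that for small $h$, every $h$-Lipschitz $\tau:\mathbb R\to\mathcal I$ and every $u\in H^1(\mathbb R)$,

$$\int\big\langle Z^{\tau(t)}u,\ \dot u+Lu(t-\tau(t))\big\rangle\mathrm dt\ge c\big(\|\dot u\|^2+\|Lu\|^2\big).\tag{12}$$

Write $u=\mathbf 1\bar u+y$ with $p^{\mathrm T}y=0$, and put $v=\dot{\bar u}$. Since $\int\langle Pu,\dot u\rangle=0$, the left side equals

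$$\int\langle Py,Ly(t-\tau(t))\rangle+\big\langle Q^{\tau(t)}(\mathbf 1v+\dot y),\ \mathbf 1v+\dot y+Ly(t-\tau(t))\big\rangle\,\mathrm dt.$$

This is a bounded quadratic form in $(v,y)\in L^2\times H^1$, and it couples only times a bounded distance apart. The squared norm of $(v,y)$ is comparable to $\|\dot u\|^2+\|Lu\|^2$. For constant $\tau$ the form is coercive, by (7), Plancherel's theorem and density.

For variable $\tau$, take translates $\chi_j$ of a bump, with $\sum\chi_j^2=1$, supports of length $2K$, bounded overlap, and $|\dot\chi_j|\le C/K$. Replace the form at $(v,y)$ by the sum of its values at $(\chi_jv,\chi_jy)$. The error is $O(1/K)$ times the squared norm, since $\sum_j\chi_j(t)\chi_j(t')=1+O(|t-t'|/K)$. Freezing $\tau$ in each summand costs $O(hK)$ times the squared norm. Choosing $K$ large and then $h$ small proves (12).

*Step 2: extension of the trajectory.* The multiplier looks into the future, so we modify the solution there. Fix $T_0$, $T$ and $R$ as in (11). Freeze $\alpha$ and $\tau$ outside $[T_0,T]$, and write $Z$ for $Z^{\tau(t)}$.

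Let $u=0$ before $T_0-d$ and $u=x$ on $[T_0,T]$, with linear interpolation in between. After $T$, define $u$ by continuity and the equation $Zu=0$. With $b_i=(p_i+\mu_i(\mathbb R))/q_i$, this equation reads

$$u_i(t)=e^{-b_i(t-T)}x_i(T)+\frac1{q_i}\int_T^te^{-b_i(t-s)}\int u_i(s+\theta)\,\mu_i(\mathrm d\theta)\,\mathrm ds .$$

The right side is a contraction on $L^1\cap L^\infty(T,\infty)$, with ratio $\mu_i(\mathbb R)/(p_i+\mu_i(\mathbb R))$. Thus $u$ exists, and $u,\dot u\in L^1\cap L^\infty(\mathbb R)$.

*Step 3: the estimate.* Put $\tilde\xi_i=\alpha\nabla e_i(u_i)/p_i$. Convexity gives, pointwise,

$$\big\langle Z_i^{(k)}u_i,\nabla e_i(u_i)\big\rangle\ge Z_i^{(k)}\big[e_i(u_i)\big].$$

Multiply by $\alpha(t)\pi_k(\tau(t))/p_i$ and integrate, moving the derivative and the shifts onto this weight. The weight has derivative $O((h+1/T_0)\alpha)$, and $e_i\ge0$. For small $h$ and large $T_0$, summation over $i$ and $k$ gives

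$$\int\langle Zu,\tilde\xi\rangle\,\mathrm dt\ge\frac12\int\alpha H(u)\,\mathrm dt.\tag{13}$$

Let $\rho=\dot u+Lu(t-\tau(t))+\tilde\xi$. By (9), for $t\le T$,

$$\rho=-\alpha P^{-1}g\,\mathbb 1_{[T_0,T]}+\rho_0,$$

where $\rho_0$ is supported in $[T_0-d,T_0+d]$ and $|\rho_0|\le C(R)$. On that interval $|u|\le\sqrt{2d}\,\|\dot u\|$. We also have $Zu=0$ after $T$, $\|Zu-Pu\|\le C\|\dot u\|$, and $|\langle u,g\rangle|\le C|g||Lu|$. Hence

$$\int\langle Zu,\rho\rangle\,\mathrm dt\le\big(\|\dot u\|+\|Lu\|\big)\Big(C(R)+C|g|\Big(\int_{T_0}^T\alpha^2\Big)^{1/2}\Big).$$

Together with (12), (13) and Young's inequality, this proves (11).

*Step 4: linear stability.* Steps 2 and 3 also apply to $f_i\equiv0$, with $C_0=0$ and $C_1(R)=CR^2$. Take a solution $y$ of this linear equation with $p^{\mathrm T}y=0$, so that $|y|\le C|Ly|$. Let $m_k$ be the maximum of $|y|^2$ on the $k$th window of length $d$. Then (11) gives $\sum_{l>k}m_l\le Cm_k$, so these sums decay geometrically. This is uniform exponential stability, and Lemma 4 completes the proof. ∎

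For the converse, let $\ell(R)$ be the largest Lipschitz constant of the gradients $\nabla f_i$ on $\{|z|\le R\}$.

**Theorem 2** Let the constant delay $\tau$ be not feasible. Then there are a finite dimension $n$, differentiable coercive convex costs with $\ell(R)=O(\log^aR)$, a starting time $t_0$, and a solution under (8) such that

$$|x_i(t)|=c_ie^{\sigma t},\qquad c_i>0,\quad\sigma>0,\quad i=1,\dots,N.$$

**Proof** *Step 1: the trajectory.* Take the modes of Lemma 3, put $s_l=\sigma+\mathrm i\omega_l$, and define

$$x_i(t)=(v_{li}e^{s_lt})_l,\qquad\eta_i(t)=(w_{li}e^{s_lt})_l .$$

Regard these complex vectors as elements of a real Euclidean space $\mathbb R^n$. Then

$$\dot x+Lx(t-\tau)=-\eta,\qquad\langle\eta_i(t),x_i(t')\rangle=e^{\sigma(t+t')}r_i(t'-t).$$

Since $r_i(0)>0$, both $|x_i(t)|$ and $|\eta_i(t)|$ are positive multiples of $e^{\sigma t}$. It remains to find convex costs with $\nabla f_i(x_i(t))=p_it^a\eta_i(t)$ for $t\ge t_0$. Fix $i$, drop the index, and put $y(t)=t^a\eta(t)$.

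*Step 2: the interpolation inequality.* Put $\phi(t)=\int_{t_0}^t\langle y,\dot x\rangle$. For $t,t'\ge t_0$ let

$$B(t,t')=\phi(t')-\phi(t)-\langle y(t),x(t')-x(t)\rangle=\int_t^{t'}\langle y(s)-y(t),\dot x(s)\rangle\,\mathrm ds .$$

Write $T=\max(t,t')$ and $\Delta=e^{\sigma T}\min(|t-t'|,1)$. Let $B_0$ be the same integral with $\eta$ in place of $y$. As $r'(0)=0$, we have $\langle\eta,\dot x\rangle=\sigma r(0)e^{2\sigma t}$. Hence

$$B_0(t,t')=\frac{r(0)}2\big(e^{\sigma t'}-e^{\sigma t}\big)^2+e^{\sigma(t+t')}\big(r(0)-r(t'-t)\big)\ge c\Delta^2 .$$

For $t_0\le s\le T$, the function $T^{-a}y(s)-\eta(s)$ has derivative of norm at most $Ct_0^{-1}(1+T-s)e^{\sigma s}$. Its variation between $t$ and $t'$ is thus at most $C\Delta/t_0$. The variations of $x$ and $\eta$ are at most $C\Delta$. So $|T^{-a}B-B_0|\le C\Delta^2/t_0$. For large $t_0$ we obtain

$$B(t,t')\ge cT^a\Delta^2\ge c\,T^{-a}|y(t)-y(t')|^2.\tag{14}$$

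*Step 3: the cost.* Put $\Lambda(\rho)=\log^a(e^2+\rho)$, and let $\Psi$ be a radial function with $\nabla\Psi(y)=y/\Lambda(|y|)$. Its Hessian lies between $I/(2\Lambda(|y|))$ and $I/\Lambda(|y|)$. Its Bregman divergence satisfies

$$D(y,y'):=\Psi(y)-\Psi(y')-\langle\nabla\Psi(y'),y-y'\rangle\le\frac{C|y-y'|^2}{\Lambda(\rho)},\qquad\rho=\max(|y|,|y'|).$$

Indeed, use the Hessian bound if $|y-y'|\le\rho/2$, and use $|\nabla\Psi(y)-\nabla\Psi(y')|\le2\rho/\Lambda(\rho)$ otherwise.

Since $\Lambda(|y(T)|)\ge cT^a$, (14) gives $\varepsilon D(y(t),y(t'))\le B(t,t')$ for a small fixed $\varepsilon>0$. Define

$$F(y)=\sup_{t'\ge t_0}\big\{\langle x(t'),y\rangle-\phi(t')+\varepsilon D(y,y(t'))\big\}.$$

For fixed $y$ and large $t'$, we have $\phi(t')\ge c\,t'^ae^{2\sigma t'}$ and $D(y,y(t'))\le C\,t'^ae^{2\sigma t'}$, with $c,C$ independent of $y$. So $F$ is finite if $\varepsilon$ is small. At $y=y(t)$ the supremum is attained at $t'=t$. Therefore $x(t)\in\partial F(y(t))$.

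The function $F-\varepsilon\Psi$ is a supremum of affine functions. Thus $F$ is superlinear, and it is $\varepsilon/(2\Lambda(\rho))$-strongly convex on the ball of radius $\rho$. Its conjugate $F^*$ is therefore finite and differentiable, with $\nabla F^*(x(t))=y(t)$. The conjugate is coercive because $F$ is finite.

Let $|z|\le R$ and $y=\nabla F^*(z)$. Strong convexity gives $|y|\le C+CR\Lambda(|y|)$, so $|y|\le CR^2$ for $R\ge1$. Strong convexity on that ball shows that $\nabla F^*$ is $O(\log^aR)$-Lipschitz on $\{|z|\le R\}$. The cost $f_i=p_iF^*$ has all the required properties. ∎

**Remark 2** Rotating orbits have been used to build bounded cycles of discrete-time methods [15], and interpolation through the conjugate comes from [16]. Here the orbit also expands. It therefore keeps reaching regions of higher curvature, which offsets the decay of the gain.

The curvature in Theorem 2 cannot be lowered.

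**Theorem 3** Let the delay be a constant $\tau<\tau_c$. Then (8) solves every problem satisfying Assumption 2 and $\ell(R)=o(\log^aR)$.

**Proof** For $|z|\le R$, a gradient step for $e_i$ with step size $1/\ell(2R)$ stays in the ball of radius $2R$. Since $e_i\ge0$, the descent lemma gives $|\nabla e_i(z)|^2\le2\ell(2R)e_i(z)$. The bound $|x(t)|\le Ce^{Ct}$ yields $\alpha(t)\ell(2|x(t)|)\to0$. Hence $|\xi|^2\le o(1)\,\alpha H(x)$.

On $[T_0,T]$, Lemma 1 and (10) give, respectively,

$$\int(|\dot x|^2+|Lx|^2)\le C(R)+C\int(|\xi|^2+\alpha^2),\qquad\int\alpha H(x)\le C(R)+C\int(|Lx|^2+\alpha^2).$$

For large $T_0$ the term $\int|\xi|^2$ is absorbed. This proves (11), and Lemma 4 applies. ∎

A digraph is *vertex-transitive* if its weight-preserving permutations act transitively on the agents.

**Theorem 4** (i) On every strongly connected digraph, each $\tau<\tau_W$ is strictly feasible. If $P^{1/2}LP^{-1/2}$ is normal, so is each $\tau<\tau_c$.

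(ii) If the digraph is vertex-transitive and $L\ne L^{\mathrm T}$, no $\tau>\tau_W$ is feasible. Thus (8) solves all problems satisfying Assumption 2 for each constant delay below $\tau_W$, and it diverges on some such problem for each constant delay above $\tau_W$.

**Proof** (i) The case $\tau=0$ follows from (2) with $Z=(1+\mathrm i\varepsilon\omega)P$ and small $\varepsilon>0$. For $\tau>0$, take $Z=(1+\mathrm i\omega\tau)P$ and put $w=\omega\tau$. We must show that

$$w^2+\operatorname{Re}\big[\tau\lambda(1-\mathrm iw)e^{-\mathrm iw}\big]>0\qquad(\lambda\in W,\ w\ne0).\tag{15}$$

By (3), $\tau\lambda=-\mathrm ik\,ue^{\mathrm iu}$ with $0\le k<1$ and $|u|\le\pi/2$. By conjugation we may assume $u\ge0$. The left side of (15) is then $(1-k)w^2+kS$, where, with $\delta=u-w$,

$$S=\delta^2-u(\delta-u)(1-\cos\delta)-u(\delta-\sin\delta).$$

If $\delta\le0$, all three terms are nonnegative. If $\delta>0$, each subtracted term is at most $\delta^2/2$, because $u(\delta-u)\le\delta^2/4$ and $\delta-\sin\delta\le\delta^2/\pi$. So $S\ge0$ and (15) holds.

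In the normal case, $W$ is the convex hull of the spectrum. Since (15) is affine in $\lambda$, it suffices to check the eigenvalues.

(ii) Suppose $Z\not\equiv0$ satisfies (5). Averaging over the automorphisms gives a solution $z(\omega)I$, which is nonzero by Remark 1. Since $P=I/N$,

$$\operatorname{Re}\big[\overline{z(\omega)}(\mathrm i\omega+\lambda e^{-\mathrm i\omega\tau})\big]\ge0\qquad(\lambda\in W).$$

As $L\ne L^{\mathrm T}$, the set $W$ contains $0$ and two nonreal conjugate points with positive real part. So it has nonempty interior. On this interior $\Theta$ is continuous, with infimum $\tau_W$ and supremum $\infty$.

Hence some interior point $\lambda$ with $\operatorname{Im}\lambda\le0$ has $\Theta(\lambda)=\tau$. This means $\mathrm i\omega_0+\lambda e^{-\mathrm i\omega_0\tau}=0$ for $\omega_0=|\lambda|$. For all $\omega$ near $\omega_0$, the set $\mathrm i\omega+e^{-\mathrm i\omega\tau}W$ then contains a neighborhood of $0$, which forces $z(\omega)=0$. Remark 1 gives $z\equiv0$, a contradiction. The last assertion follows from Theorems 1 and 2. ∎

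## 4 Examples and application

**An unbalanced network of three agents.** Let

$$L=\begin{bmatrix}1&0&-1\\-1&1&0\\-1&-1&2\end{bmatrix}.$$

Its eigenvalues are $0,2,2$, so $\tau_c=\pi/4\approx0.785$. Put $\lambda=(3+\sqrt5)/2$. We show that no $\tau>\pi/(2\lambda)\approx0.600$ is feasible.

Write $w=\omega\tau$. The ratio $\omega/\sin w$ increases through $\lambda$ at some $w_0\in(\pi/2,\pi)$, and $(\lambda-1)(\lambda-2)=1$. For $w$ slightly below $w_0$ there is therefore a small $\varphi$ with

$$(\omega-\sin w)(\omega-2\sin w)=\sin(w-\varphi)\sin(w+\varphi).$$

Put $\rho=(\omega-\sin w)/\sin(w-\varphi)$ and $v=(1,0,-\rho e^{\mathrm i\varphi})$. Then $(Mv)_i/v_i$ is real and negative for $i=1,3$. So (5) forces $\operatorname{Re}Z_1=\operatorname{Re}Z_3=0$ on an interval. By Remark 1, $Z_i=\mathrm iq_i\omega$ with $q_i\ge0$ for $i=1,3$.

Now $v=(1,0,1-\lambda)$ in (5) gives $(q_1+q_3v_3^2)(\omega^2-\lambda\omega\sin\omega\tau)\ge0$. Since $\lambda\tau>1$, small $\omega$ forces $q_1=q_3=0$. The first diagonal entry in (5) then vanishes, and hence so does the $(2,1)$ entry. This gives $Z_2=0$, so $Z\equiv0$.

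Take, for instance, $\tau=0.7$ and $\alpha=1/t$. Every problem satisfying Assumption 2 with curvature $o(\log R)$ is solved. Some problem with curvature $O(\log R)$ has an exponentially divergent solution.

**An exact margin for six agents.** Join two oppositely oriented triangles by two-way links. The adjacency matrix is $\begin{bmatrix}S&I\\I&S^{\mathrm T}\end{bmatrix}$, where $S$ is the $3\times3$ cyclic shift. This digraph is vertex-transitive.

The Fourier transform splits $L$ into the blocks $\begin{bmatrix}2-\zeta&-1\\-1&2-\bar\zeta\end{bmatrix}$ with $\zeta^3=1$. The spectrum is $\{0,2,3\}$, and $W$ is the convex hull of $0$ and the ellipse $\frac52+\cos\varphi+\frac{\sqrt3}2\mathrm i\sin\varphi$. The consensus margin is $\pi/6\approx0.524$. By Theorem 4, the margin for all convex costs is exactly

$$\tau_W=\min_\varphi\Theta\Big(\tfrac52+\cos\varphi+\tfrac{\sqrt3}2\mathrm i\sin\varphi\Big)\approx0.423 .$$

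## 5 Conclusion

For the controller (8) with gain $t^{-a}$ on a strongly connected digraph, inequality (5) decides, up to strictness, whether the bounded-gradient assumption can be removed. Strict feasibility gives convergence for all differentiable convex costs with a nonempty bounded optimal set. Infeasibility gives exponential divergence already for curvature $O(\log^aR)$, and this order is sharp below the consensus margin.

Three cases remain undecided here: delays that are feasible but not strictly feasible, rapidly varying delays, and necessity in a prescribed dimension.
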